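\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\CE}{CE}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp Bounds on the Value of Mean Reversion]{Sharp Bounds on the Value of Mean Reversion in L\'evy-Ornstein-Uhlenbeck Markets}
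\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much an agent can gain by trading, without frictions and at zero interest rate, one asset whose price is an Ornstein-Uhlenbeck process with mean-reversion speed $\lambda$, driven by any L\'evy process with finite first moment. For initial prices in the natural state space, we prove that the expected value at time $T$ of every nonnegative portfolio is at most $Ce^{\lambda T}$ times the initial capital, with $C$ independent of $T$ and of the strategy. The exponent does not depend on the noise, and it is optimal for every level of relative risk aversion: suitable Gamma noises bring the long-run growth rate of the certainty equivalent arbitrarily close to $\lambda$. For exponential utility with unit risk aversion and a price started at its mean, the certainty equivalent gain is at most $\lambda^2T^2/4$, with equality for Brownian noise. For logarithmic utility, the bound holds with $C=1$ in multi-factor and moving-average models started at their mean, if the volatilities are nondecreasing and the shocks decay monotonically at relative speed at most $\lambda$.
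\end{abstract}

\maketitle

\section{Introduction}

Electricity prices revert to a mean and exhibit spikes. Both features are captured by Ornstein-Uhlenbeck (OU) processes driven by L\'evy noise, which are a standard model for spot prices \cite{BKM,BKN}. Piccirilli and Vargiolu \cite{PV} use them to describe intraday trading. They solve the portfolio problem of an agent with logarithmic utility whose position per unit of wealth lies in a compact set, and they observe that their reduction of the Hamilton-Jacobi-Bellman (HJB) equation breaks down for power and exponential utility. Their value function depends on the whole jump measure, through the solution of an integral equation. This leaves a basic question open: how much is mean reversion worth, and how much larger can spikes make this value?

For Brownian noise the answer is known. Let $\lambda$ be the mean-reversion speed. The power utility problem is solved in \cite{BB}, and with consumption in \cite{KK,Koz}. The explicit solution shows that, for relative risk aversion $\gamma$, the certainty equivalent grows at the long-run rate
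\begin{equation}\label{gauss}
\frac{\lambda}{2(1+\sqrt\gamma)}.
\end{equation}
The optimal wealth even admits a deterministic upper bound \cite[Proposition 5.3]{Koz}. Growth rates for geometric OU prices are computed in \cite{FS}. For exponential utility, \cite{GNR} finds a certainty equivalent equal to $\lambda^2T^2/4$ when the price starts at its mean. Recent papers study how this changes under weaker mean reversion \cite{HR} and delayed information \cite{Dol}. All these works concern continuous prices. With jumps the market is in general incomplete. The log-optimal strategy can still be characterized \cite{GK,PV} and threshold rules can be optimized \cite{ES}, but we are not aware of any bound on the value that holds uniformly in the noise. Even finiteness is not automatic, since a mean-reverting risk premium can produce infinite expected utility at a finite horizon \cite{KO}.

In this work we find such bounds and show that they are sharp. We consider one asset, no frictions, a zero interest rate and any L\'evy noise with finite first moment. The initial price lies in the natural state space, which is the whole real line unless the noise is monotone up to a drift. Our main result (Theorem \ref{main}) is that every nonnegative wealth process with initial capital $x$ satisfies
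\[
\bE[X(T)]\le C\,x\,e^{\lambda T}\qquad\text{for all }T\ge0,
\]
where $C$ depends only on $\lambda$, the noise and the initial price. No bound on leverage is imposed. Hence every concave utility has a finite value at every horizon, and no certainty equivalent grows at a rate above $\lambda$.

The exponent cannot be improved for any risk aversion (Theorem \ref{sharp}). Given $\gamma$, a Gamma noise with small shape parameter and a constant-proportion strategy yield a long-run rate as close to $\lambda$ as we wish. Thus the best rate over all noises equals $\lambda$ for every $\gamma$, while the Gaussian rate \eqref{gauss} tends to zero as $\gamma\to\infty$. Asymmetry is essential, since symmetric noises never give more than $\lambda/2$ (Proposition \ref{symm}).

For exponential utility, where wealth may become negative, the extremal noise is different. If the price starts at its mean, the Gaussian value $\lambda^2T^2/4$ is the maximum over all integrable L\'evy noises, at every horizon (Theorem \ref{cara}). Finally, for logarithmic utility the Markov property can be dropped. Let the price be a sum of independent L\'evy-driven moving averages, started at its mean, with nondecreasing volatilities and with shocks that decay monotonically at relative speed at most $\lambda$. Then the expected log-return is at most $\lambda T$, whatever the number of factors (Theorem \ref{factor}).

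Our approach does not require solving the HJB equation. If $\kappa$ is the cumulant function of the noise, we show that for bounded jumps
\[
h(s)=\int_\bR e^{zs-\kappa(z)/\lambda}\,dz
\]
gives a supersolution of the risk-neutral problem, and we correct this function when the jumps are unbounded. Bounding growth rates by positive supersolutions is a known technique, see \cite{KR}. Laplace integrals with a different weight appear in first passage problems for L\'evy-OU processes \cite{Had}. The exponential bound uses a local Esscher transform, as in \cite{KS}, together with an inequality for the Cram\'er transform of infinitely divisible laws (Proposition \ref{cramer}) that we have not found elsewhere. The factor bound uses a convex comparison in the spirit of \cite{BR}.

Section 2 sets up the market. Section 3 proves the growth bound and its optimality. Section 4 treats exponential utility and Section 5 factor models. Section 6 evaluates the bounds for a calibrated electricity model. Appendix A contains two auxiliary lemmas, and Appendix B the two longer proofs.

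\section{The Optimal Portfolio Problem}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\bP)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. By a \emph{noise} we mean a real L\'evy process $L$ with respect to this filtration which is integrable, centered and not identically zero. Thus
\[
dL(t)=\sigma\,dW(t)+\int_\bR y\,\overline N(dy,dt),\qquad \int_\bR(|y|\wedge y^2)\,\nu(dy)<\infty,
\]
where $W$ is a Brownian motion and $\overline N$ is a compensated Poisson random measure with L\'evy measure $\nu$. For $\lambda>0$ the price solves
\begin{equation}\label{S}
dS(t)=-\lambda S(t)\,dt+dL(t),\qquad S(0)=s.
\end{equation}
A constant drift, or a nonzero mean of the noise, can be removed by adding a constant to $S$, which does not affect trading gains. So $S$ measures the distance of the price from its long-run mean. We write
\[
\kappa(z)=\frac{\sigma^2z^2}{2}+\int_\bR(e^{zy}-1-zy)\,\nu(dy)\in[0,\infty],\qquad
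\kappa^*(v)=\sup_{z\in\bR}\,\{zv-\kappa(z)\}.
\]

\begin{definition}[State space]
Let $\ell_\pm=\lim_{z\to\pm\infty}\kappa(z)/z$. The state space of the price is the open interval $\cS=(\ell_-/\lambda,\ell_+/\lambda)$.
\end{definition}

\begin{remark}\label{state}
We have $\ell_-=-\infty$ unless $\sigma=0$ and there are no negative jumps, in which case $\ell_-=-\int y\,\nu(dy)$. The symmetric statement holds for $\ell_+$. Hence $0\in\cS$, and $\cS=\bR$ unless $L$ or $-L$ is a compensated subordinator. If $L(t)+\mu t$ is a driftless subordinator, then $\cS=(-\mu/\lambda,\infty)$ and
\[
S(t)+\mu/\lambda\ge(s+\mu/\lambda)e^{-\lambda t}.
\]
In this case a price started below $-\mu/\lambda$ increases with certainty for some time, which is an arbitrage. In all cases $\cS+\supp\nu\subset\cS$, and for $s\in\cS$ each path of $S$ stays in a compact subset of $\cS$ on bounded time intervals.
\end{remark}

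\begin{definition}[Admissible controls]\label{adm}
A predictable $S$-integrable process $\pi$ is admissible for the initial capital $x>0$ if the wealth $X(t)=x+\int_0^t\pi(u)\,dS(u)$ is nonnegative for all $t$.
\end{definition}

\begin{remark}[Jump measure support]\label{cases}
An admissible wealth never jumps below zero. By the compensation formula, $\bP\otimes dt$-almost everywhere,
\begin{equation}\label{solv}
X(t-)+\pi(t)y\ge0\qquad\text{for $\nu$-a.e. }y.
\end{equation}
We distinguish four cases.
\begin{description}
\item[case I] $\supp\nu$ is bounded (possibly empty).
\item[case II] $\supp\nu$ is bounded below and unbounded above. Then $\pi\ge0$ a.e.
\item[case III] $\supp\nu$ is bounded above and unbounded below. Then $\pi\le0$ a.e.
\item[case IV] $\supp\nu$ is unbounded on both sides. Then $\pi=0$ a.e.
\end{description}
\end{remark}

\begin{definition}[Certainty equivalent]
For $\gamma\ge0$ and a nonnegative random variable $\xi$, let $\CE_\gamma(\xi)=\bE[\xi^{1-\gamma}]^{1/(1-\gamma)}$ if $\gamma\ne1$, and $\CE_1(\xi)=\exp\bE[\log\xi]$. The optimal long-run rate is
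\[
\rho_\gamma(L,s)=\limsup_{T\to\infty}\frac1T\log\sup_\pi\CE_\gamma(X(T)),
\]
where $\pi$ runs over the admissible controls.
\end{definition}

By Jensen's inequality, $\CE_\gamma$ is nonincreasing in $\gamma$. For $H\in C^2(\cS)$ we set
\begin{align*}
\cA H(s)&=-\lambda sH'(s)+\frac{\sigma^2}{2}H''(s)+\int_\bR[H(s+y)-H(s)-yH'(s)]\,\nu(dy),\\
\cB H(s)&=-\lambda sH(s)+\sigma^2H'(s)+\int_\bR y\,[H(s+y)-H(s)]\,\nu(dy).
\end{align*}
We call $H$ \emph{regular} if the integrals of the absolute values of the two integrands are locally bounded on $\cS$. If $H$ is regular and $\pi$ is bounded, It\^o's formula and integration by parts give
\begin{equation}\label{ito}
d\bigl(XH(S)\bigr)=\bigl[X\,\cA H(S)+\pi\,\cB H(S)\bigr]\,dt+dM,
\end{equation}
with $M$ a local martingale. For general $\pi$, the same holds after multiplying the differentials by $\one_{\{|\pi|\le n\}}$.

\section{The Maximal Growth Rate of Nonnegative Portfolios}

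In this section we construct a function $H$ for which the drift in \eqref{ito} is at most $\lambda XH(S)$ under every admissible control. We deduce the growth bound, and then show that its exponent is optimal.

\subsection{An explicit supersolution}

\begin{prop}\label{super}
There is a regular function $H$ with $\inf_\cS H>0$ and $\cA H\le\lambda H$ on $\cS$, such that $\cB H=0$ in case I, $\cB H\le0$ in case II, and $\cB H\ge0$ in case III.
\end{prop}

\begin{proof}
In case IV take $H=1$. Case III follows from case II by changing the sign of $S$. So let $a=+\infty$ in case I, and let $a\le0$ in case II. On the half-line or line $\{z\le a\}$, the function $\kappa$ is finite, continuously differentiable and strictly convex. Define
\[
\varphi_s(z)=zs-\frac{\kappa(z)}{\lambda},\qquad
h_a(s)=\int_{-\infty}^ae^{\varphi_s(z)}\,dz,\qquad
j(z)=z\kappa'(z)-\kappa(z).
\]
Since $\kappa(0)=0$, strict convexity gives $j(z)>0$ for $z\ne0$.

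We first check integrability. By the definition of $\cS$, we have $\varphi_s(z)\le c_1-c_2|z|$ for $z\le a$, where $c_1,c_2>0$ can be chosen locally uniformly in $s\in\cS$. So $h_a$ is finite and smooth. The function $e^{\varphi_s/2}$ is bounded and unimodal, hence $|\varphi_s'|e^{\varphi_s/2}$ is integrable. As $\kappa'=\lambda(s-\varphi_s')$ and $0\le\kappa\le z\kappa'$, the functions $|\kappa'|e^{\varphi_s}$, $z\kappa'e^{\varphi_s}$ and $\kappa e^{\varphi_s}$ have integrals which are locally bounded in $s$.

For $e_z(s)=e^{zs}$ we have
\[
\cB e_z(s)=(\kappa'(z)-\lambda s)e^{zs},\qquad \cA e_z(s)=(\kappa(z)-\lambda sz)e^{zs}.
\]
For fixed $z$, the integrands $y(e^{zy}-1)$ and $e^{zy}-1-zy$ do not change sign in $y$. Therefore $h_a$ is regular, and Fubini's theorem lets us apply $\cA$ and $\cB$ under the integral sign. Now
\[
\kappa'(z)-\lambda s=-\lambda\varphi_s'(z),\qquad \kappa(z)-\lambda sz=-\lambda z\varphi_s'(z)-j(z).
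\]
Integrating the first identity directly and the second by parts, we obtain
\begin{align}
\cB h_a(s)&=-\lambda e^{\varphi_s(a)},\label{Bh}\\
\cA h_a(s)&=\lambda h_a(s)-\lambda a\,e^{\varphi_s(a)}-\int_{-\infty}^aj(z)e^{\varphi_s(z)}\,dz,\label{Ah}
\end{align}
where the boundary terms vanish if $a=+\infty$.

In case I take $H=h_\infty$. Then $\cB H=0$ and $\cA H\le\lambda H$. Moreover $\int_{-1}^1e^{zs}\,dz\ge2$, so $H\ge2\exp(-\max_{|z|\le1}\kappa(z)/\lambda)>0$.

In case II the function $h_0$ satisfies both inequalities, but it tends to zero as $s\to\infty$. To correct this, put
\[
c=e^{-\kappa(-1)/\lambda},\qquad c'=\min_{-3/2\le z\le-1/2}j(z)e^{-\kappa(z)/\lambda}>0,\qquad
H=h_0+\frac{c'}{\lambda c}\,(h_{-1}+c).
\]
Then $H\ge c'/\lambda$. Since $e^{\varphi_s(-1)}=ce^{-s}$ and $\cB1=-\lambda s$, equation \eqref{Bh} gives
\[
\cB H(s)=-\lambda-c'(e^{-s}+s)<0.
\]
By \eqref{Ah} and Jensen's inequality,
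\[
(\cA-\lambda)h_0\le-c'\int_{-3/2}^{-1/2}e^{zs}\,dz\le-c'e^{-s},\qquad
(\cA-\lambda)(h_{-1}+c)\le\lambda ce^{-s}.
\]
Hence $\cA H\le\lambda H$.
\end{proof}

\begin{remark}
In case I, the function $p=e^{\varphi_s}/h_\infty(s)$ is a log-concave probability density and $\cA h_\infty/h_\infty=\lambda\,(-\int p\log p+\log p(0))$. So the inequality $\cA h_\infty\le\lambda h_\infty$ is also an instance of the entropy bound $-\int p\log p\le1-\log\|p\|_\infty$ for log-concave densities, see \cite{BM}.
\end{remark}

\subsection{The upper bound}

\begin{theorem}[Growth bound]\label{main}
Let $L$ be any noise, let $s\in\cS$, and put $C=H(s)/\inf_\cS H$, with $H$ as in Proposition \ref{super}. For every admissible control, $e^{-\lambda t}X(t)H(S(t))$ is a supermartingale. In particular, for all $T\ge0$ and $K>0$,
\[
\bE[X(T)]\le C\,x\,e^{\lambda T},\qquad
\bP\Bigl(\sup_{t\ge0}e^{-\lambda t}X(t)>Kx\Bigr)\le\frac CK.
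\]
\end{theorem}

\begin{proof}
Let $Y(t)=e^{-\lambda t}X(t)H(S(t))\ge0$. By Remark \ref{cases} and Proposition \ref{super}, we have $\pi\,\cB H(S)\le0$ almost everywhere in each of the four cases. Also $X(\cA-\lambda)H(S)\le0$. By \eqref{ito}, the process $\int\one_{\{|\pi|\le n\}}\,dY$ is a local supermartingale for every $n$. Lemma \ref{sigma} shows that $Y$ is a supermartingale. Since $Y(t)\ge e^{-\lambda t}X(t)\inf H$, the two estimates follow from $\bE[Y(T)]\le xH(s)$ and from the maximal inequality.
\end{proof}

Jensen's inequality now gives the following.

\begin{corollary}\label{util}
Let $s\in\cS$ and let $U:(0,\infty)\to\bR$ be concave and increasing, with $U(0)=U(0+)$. Then
\[
\sup_\pi\bE[U(X(T))]\le U(Cxe^{\lambda T})<\infty\qquad\text{for every }T.
\]
In particular $\rho_\gamma(L,s)\le\lambda$ for all $\gamma\ge0$.
\end{corollary}

\begin{prop}[Symmetric noise]\label{symm}
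If $L$ and $-L$ have the same law, Theorem \ref{main} holds with $\lambda/2$ in place of $\lambda$ in the exponents, and $C=1$ for $s=0$.
\end{prop}

\begin{proof}
Only cases I and IV can occur, and in case IV the wealth is constant. In case I we have $\cS=\bR$ and $\kappa(z)=\sum_{m\ge1}b_mz^{2m}$ with $b_m\ge0$. Thus $j\ge z\kappa'/2$. By symmetry and integration by parts,
\[
\int_\bR je^{\varphi_s}\,dz\ge\frac12\int_\bR z\cosh(zs)\,\kappa'e^{-\kappa/\lambda}\,dz
=\frac\lambda2\int_\bR[\cosh(zs)+zs\sinh(zs)]\,e^{-\kappa/\lambda}\,dz\ge\frac\lambda2h_\infty(s).
\]
So \eqref{Ah} gives $\cA h_\infty\le\frac\lambda2h_\infty$, and the proof of Theorem \ref{main} applies. The function $h_\infty$ is even and convex, hence minimal at $0$.
\end{proof}

\subsection{Optimality of the exponent}

For $\eta>0$, let $Z$ be the Gamma subordinator with L\'evy measure $\eta e^{-y}y^{-1}dy$ on $(0,\infty)$, and let $L_\eta(t)=Z(t)-\eta t$. For $s\in\cS$, the shifted price $R=S+\eta/\lambda$ is positive and satisfies $dR=-\lambda R\,dt+dZ$. We use the strategy which keeps a fixed fraction $c$ of wealth in this asset. That such strategies profit from stationary prices is known from \cite{DES}; here we need their growth rate.

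\begin{theorem}[Sharpness]\label{sharp}
For every $\gamma\ge0$ and $\eps\in(0,1)$ there are $c\in(0,1)$ and $\eta_0>0$ with the following property. For the noise $L_\eta$ with $\eta\le\eta_0$, and for any $s\in\cS$, the control $\pi(t)=cX(t-)/R(t-)$ is admissible and
\[
\liminf_{T\to\infty}\frac1T\log\CE_\gamma(X(T))\ge(1-\eps)\lambda.
\]
Consequently, with the supremum taken over all noises,
\[
\sup_L\rho_\gamma(L,0)=\lambda\qquad\text{for every }\gamma\ge0.
\]
\end{theorem}

\begin{proof}
By monotonicity in $\gamma$ we may assume $q:=\gamma-1>0$. Let $c=\eps/3$ and $k=(1-\eps/3)q$, so that $cq<k<q$. The wealth solves $dX/X_-=-c\lambda\,dt+c\,dZ/R_-$, hence it is strictly positive. For $f(r)=r^k$ or $f=1$, the drift of $X^{-q}f(R)$ is $X^{-q}\,\cG f(R)$, where, after the substitution $y=rw$,
\[
\cG f(r)=cq\lambda f(r)-\lambda rf'(r)+\eta\int_0^\infty\bigl[(1+cw)^{-q}f(r(1+w))-f(r)\bigr]e^{-rw}\,\frac{dw}{w}.
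\]
Put
\[
K=\int_0^\infty\bigl[(1+cw)^{-q}(1+w)^k-1\bigr]^+\frac{dw}{w},\qquad
\eta_0=\frac{\eps q\lambda}{6K},\qquad \beta=(k-cq)\lambda-2\eta K.
\]
The expression in brackets equals $(k-cq)w+O(w^2)$ near zero, and it is negative for large $w$ because $k<q$. So $0<K<\infty$. For $\eta\le\eta_0$ we have $\beta\ge(1-\eps)q\lambda>0$, and
\[
(\cG+\beta)\,r^k\le-\eta Kr^k.
\]
On the other hand,
\[
\cG1(r)=cq\lambda-\eta\int_0^\infty\bigl[1-(1+cw)^{-q}\bigr]e^{-rw}\,\frac{dw}{w}
\]
is at most $cq\lambda$, and it tends to $-\infty$ as $r\downarrow0$ by monotone convergence. Choose $r_0>0$ such that $\cG1\le-\beta$ on $(0,r_0]$, and let $\delta=\eta Kr_0^k/(cq\lambda+\beta)$. Then $f(r)=r^k+\delta$ satisfies $(\cG+\beta)f\le0$, both for $r\le r_0$ and for $r\ge r_0$.

Thus $e^{\beta t}X(t)^{-q}f(R(t))$ is a nonnegative local supermartingale. Since $f\ge\delta$,
\[
\bE[X(T)^{-q}]\le\delta^{-1}f(R(0))\,x^{-q}e^{-\beta T}.
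\]
The lower limit in the statement is therefore at least $\beta/q\ge(1-\eps)\lambda$. The last claim follows from Corollary \ref{util}.
\end{proof}

\section{Exponential Utility: Extremality of the Brownian Noise}

We now drop the constraint $X\ge0$ and take $U(x)=-e^{-x}$, with zero initial capital. For absolute risk aversion $\alpha$, all certainty equivalents below are divided by $\alpha$.

\begin{definition}
Following \cite{HIM}, we allow all predictable $S$-integrable $\pi$ for which $e^{-X}$ is of class (D) on $[0,T]$. This means that the variables $e^{-X(\tau)}$, for stopping times $\tau\le T$, are uniformly integrable. We set
\[
\mathcal C(T,s)=\sup_\pi\bigl(-\log\bE[e^{-X(T)}]\bigr).
\]
\end{definition}

This class contains every strategy whose wealth is bounded from below. The main step is the next inequality.

\begin{prop}\label{cramer}
Let $L$ be a noise with bounded jumps and let $I=\kappa^*$. For every $\lambda>0$,
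\begin{equation}\label{key}
\frac{\sigma^2\lambda^2}{2}I''(0)+\int_\bR I(\lambda y)\,\nu(dy)\le\frac{\lambda^2}{2}.
\end{equation}
\end{prop}

\begin{proof}
The measure $K(dy)=\sigma^2\delta_0(dy)+y^2\nu(dy)$ is finite and compactly supported, and
\[
\kappa(z)=z^2\int\chi(zy)\,K(dy),\qquad \chi(a)=\frac{e^a-1-a}{a^2}=\sum_{m\ge0}\frac{a^m}{(m+2)!}.
\]
The map $\kappa'$ is an increasing diffeomorphism of $\bR$ onto $(\ell_-,\ell_+)$, with inverse $I'$. This interval contains $0$ and $\lambda\supp K$. Hence $c(y)=I'(\lambda y)/y$, with $c(0)=\lambda I''(0)$, is positive and continuous on $\supp K$. From $I(v)=vI'(v)-\kappa(I'(v))$ we get
\[
\frac{I(\lambda y)}{y^2}=\lambda c(y)-c(y)^2\int\chi\bigl(c(y)yy'\bigr)K(dy'),
\]
where at $y=0$ the left-hand side is read as $\lambda^2I''(0)/2$. So the left-hand side of \eqref{key} equals $\lambda A-B$, with
\[
A=\int c(y)\,K(dy),\qquad B=\iint c(y)^2\chi\bigl(c(y)yy'\bigr)K(dy)K(dy').
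\]

For each real $q$, the function $t\mapsto e^{2t}\chi(qe^t)$ is convex. This is clear for $q=0$. For $q\ne0$ its derivative is $q^{-2}a(e^a-1)$ with $a=qe^t$, and $a(e^a-1)$ increases with $|a|$ on each half-line. We symmetrize $B$ in $(y,y')$ and apply this convexity, with $q=yy'$, at the points $\log c(y)$ and $\log c(y')$. This gives
\begin{align*}
B&\ge\iint c(y)c(y')\,\chi\Bigl(\sqrt{c(y)c(y')}\,yy'\Bigr)K(dy)K(dy')\\
&=\sum_{m\ge0}\frac1{(m+2)!}\Bigl(\int c(y)^{1+m/2}y^m\,K(dy)\Bigr)^2\ge\frac{A^2}{2}.
\end{align*}
Therefore $\lambda A-B\le\lambda A-A^2/2\le\lambda^2/2$.
\end{proof}

\begin{theorem}[Exponential utility]\label{cara}
For every noise $L$, every $s\in\cS$ and every $T>0$,
\[
\mathcal C(T,s)\le T\,\kappa^*(\lambda s)+\frac{\lambda^2T^2}{4},
\]
with equality if $L=\sigma W$. In particular, $\max_L\mathcal C(T,0)=\lambda^2T^2/4$.
\end{theorem}

\begin{proof}
See Appendix B. The Gaussian value is due to \cite{GNR}.
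\end{proof}

\section{Logarithmic Utility in Factor Models}

Electricity prices are often written as sums of components which decay at different speeds \cite{BKM}. The model in \cite{PV} also allows the volatility to change during the session. For logarithmic utility we can include both features.

\begin{assumption}\label{fac}
The price is
\[
S(t)=s+\sum_{i=1}^n\int_0^tk_i(t-u)\psi_i(u)\,dL_i(u),\qquad t\in[0,T].
\]
Here $(L_1,\dots,L_n)$ is a L\'evy process with respect to $(\mathcal F_t)$ whose components are independent noises. Each $\psi_i$ is continuous, nonnegative and nondecreasing. Each $k_i$ is continuously differentiable, with
\[
k_i(0)=1,\qquad -\lambda k_i\le k_i'\le0.
\]
\end{assumption}

Examples are sums of OU factors with speeds at most $\lambda$, and the power kernels $k_i(t)=(1+t)^{-\alpha}$ with $0<\alpha\le\lambda$. The model of \cite{PV} is obtained with $n=2$ and $k_i(t)=e^{-\lambda t}$, when its drift $b$ is constant, its volatilities are nonnegative and nondecreasing, and the initial price is $b/\lambda$. Admissibility is as in Definition \ref{adm}, so the agent may observe all the factors.

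\begin{theorem}[Factor models]\label{factor}
Under Assumption \ref{fac}, every admissible control satisfies
\[
\bE[\log X(T)]\le\log x+\lambda T.
\]
Hence $\CE_\gamma(X(T))\le xe^{\lambda T}$ for all $\gamma\ge1$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

By Theorem \ref{sharp}, no smaller multiple of $T$ can replace $\lambda T$ for all horizons, even with one OU factor.

\begin{remark}
Some condition on the volatility is necessary. For one Brownian OU factor with $\psi>0$, the optimal expected log-return is $\frac{\lambda^2}{2}\int_0^T\operatorname{Var}(S(t))\,\psi(t)^{-2}dt$. This is arbitrarily large if $\psi$ falls close to zero during the session.
\end{remark}

\section{Numerical Example}

The example in \cite[Section 5]{PV}, adapted from \cite{BKN}, has $\lambda=0.0139$ per hour and positive Pareto jumps of index $2.5406$. It falls under case II. Take a constant drift and a price started at its long-run mean.

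By Theorem \ref{factor}, for any $\gamma\ge1$ the certainty equivalent return is at most $11.8\%$ over a session of $8$ hours, and at most $45.6\%$ over $27$ hours. By Theorem \ref{cara}, the certainty equivalent gain of an exponential investor with risk aversion $\alpha$ is at most $0.0031/\alpha$ and $0.0353/\alpha$, respectively. These figures use neither the spike intensity nor the spike law. They remain valid if either is misspecified, provided that the jumps have a finite mean and the price starts at its true long-run mean. They also remain valid if a Brownian component is added.

\appendix

\section{}

\begin{lemma}\label{sigma}
Let $Y$ be a semimartingale on $[0,T]$, and let $\Gamma_n$ be predictable sets increasing to $\Omega\times[0,T]$. Assume that each $\int\one_{\Gamma_n}dY$ is a local supermartingale. If $Y\ge0$, or if $Y$ is of class (D), then $Y$ is a supermartingale.
\end{lemma}

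\begin{proof}
The assumption means that $Y$ is a $\sigma$-supermartingale. A nonnegative $\sigma$-supermartingale with integrable initial value is a supermartingale \cite[Proposition 3.1]{Kal}. This is the first case. In the second case, let $\tau_m=\inf\{t:|Y(t)|>m\}\wedge T$. The first case applies to
\[
Y(t\wedge\tau_m)+\bE\bigl[m+|Y(\tau_m)|\,\big|\,\mathcal F_t\bigr]\ge0.
\]
So $Y$ is a local supermartingale of class (D), hence a supermartingale.
\end{proof}

The next lemma is a comparison result of a known type, cf. \cite{BR}. We include a proof for the form we need.

\begin{lemma}\label{cx}
For $i=0,1$, let $\xi_i$ be an integrable, centered, infinitely divisible variable with Gaussian variance $\sigma_i^2$ and L\'evy measure $\nu_i$. Assume that $\sigma_0^2\le\sigma_1^2$, and that $\int\Phi\,d\nu_0\le\int\Phi\,d\nu_1$ for every convex $\Phi\ge0$ with $\Phi(0)=0$. Then $\bE[\phi(\xi_0)]\le\bE[\phi(\xi_1)]$ for every convex Lipschitz function $\phi$.
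\end{lemma}

\begin{proof}
By mollification we may assume that $\phi$ is smooth and that its derivatives of every positive order are bounded. Let $Y_0,Y_1$ be independent L\'evy processes with $Y_i(1)$ distributed as $\xi_i$. Their generators are
\[
\mathcal L_i\phi(v)=\frac{\sigma_i^2}{2}\phi''(v)+\int\Phi_v\,d\nu_i,\qquad \Phi_v(y)=\phi(v+y)-\phi(v)-y\phi'(v).
\]
The functions $\mathcal L_i\phi$ are bounded and continuous. Each $\Phi_v$ is convex, nonnegative and zero at the origin, so $\mathcal L_0\phi\le\mathcal L_1\phi$. Put $V(r)=Y_0(1-r)+Y_1(r)$. Dynkin's formula in each time variable gives
\[
\frac{d}{dr}\bE[\phi(V(r))]=\bE[(\mathcal L_1-\mathcal L_0)\phi(V(r))]\ge0,\qquad 0<r<1.\qedhere
\]
\end{proof}

\section{}

\subsection*{Proof of Theorem \ref{cara}}

\emph{Step 1: truncation.} Define
\[
\kappa_n(z)=\frac{\sigma^2z^2}{2}+\int_\bR\bigl(e^{zy}\one_{\{|y|\le n\}}-1-zy\bigr)\,\nu(dy).
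\]
These functions are smooth and increase to $\kappa$. Take $n$ so large that $\nu$ charges $(0,n]$ if it charges $(0,\infty)$, and likewise on the negative side. Then $\kappa_n''>0$. By the description of $\ell_\pm$ in Remark \ref{state}, the map $\kappa_n'$ is a diffeomorphism of $\bR$ onto $(\ell_-,\ell_+)$. So $I=\kappa_n^*$ is smooth on this interval, and $I\ge-\kappa_n(0)\ge0$. Put
\[
F(t,s)=(T-t)\,I(\lambda s)+\frac{\lambda^2(T-t)^2}{4}\ge0,\qquad Y(t)=e^{-X(t)-F(t,S(t))}.
\]
Since $0<Y\le e^{-X}$, the process $Y$ is of class (D). In particular it is a special semimartingale.

\emph{Step 2: the drift of $Y$.} Evaluate all functions at time $t$ and at the current price $s=S(t-)$. Write $p=\pi+F_s$ and $Q(y)=F(t,s+y)-F(t,s)-yF_s$. By It\^o's formula, on each set $\{|\pi|\le m\}$ the drift of $Y$ is $Y(t-)\Delta$, where
\[
\Delta=-F_t+\lambda sp+\frac{\sigma^2}{2}(p^2-F_{ss})+\int_\bR\bigl[e^{-py-Q(y)}-1+py\bigr]\,\nu(dy).
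\]
The integral is finite almost everywhere because $Y$ is special. Let $z=I'(\lambda s)$ and $w(y)=e^{zy}\one_{\{|y|\le n\}}$. The relations $\kappa_n'(z)=\lambda s$ and $z\kappa_n'(z)-\kappa_n(z)=I(\lambda s)$ read
\begin{equation}\label{ess}
\sigma^2z+\int y(w-1)\,d\nu=\lambda s,\qquad
\frac{\sigma^2z^2}{2}+\int(zyw-w+1)\,d\nu=I(\lambda s).
\end{equation}
We use the elementary inequalities
\[
\frac{p^2}{2}\ge-pz-\frac{z^2}{2},\qquad e^a\ge w(y)(1+a-zy)\quad\text{with }a=-py-Q(y).
\]
The terms containing $p$ then cancel by the first identity in \eqref{ess}. The second identity gives
\begin{equation}\label{Delta}
\Delta\ge-F_t-I(\lambda s)-\frac{\sigma^2}{2}F_{ss}-\int Q\,w\,d\nu.
\end{equation}

The noise with Gaussian variance $\sigma^2$ and L\'evy measure $w\,d\nu$ has bounded jumps. Its cumulant function is $u\mapsto\kappa_n(z+u)-\kappa_n(z)-u\lambda s$, and the conjugate of this function is
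\[
\widetilde I(v)=I(\lambda s+v)-I(\lambda s)-vz.
\]
Thus $Q(y)=(T-t)\widetilde I(\lambda y)$ and $F_{ss}=(T-t)\lambda^2\widetilde I''(0)$. By Proposition \ref{cramer}, the last two terms subtracted in \eqref{Delta} add up to at most $\lambda^2(T-t)/2$. This equals $-F_t-I(\lambda s)$, so $\Delta\ge0$.

\emph{Step 3: the bound.} By Lemma \ref{sigma} applied to $-Y$, the process $Y$ is a submartingale. Hence $\bE[e^{-X(T)}]\ge e^{-F(0,s)}$, where $s$ is again the initial price. That is,
\[
\mathcal C(T,s)\le T\kappa_n^*(\lambda s)+\frac{\lambda^2T^2}{4}.
\]
For any real $a$, the sets $\{z:\lambda sz-\kappa_n(z)\ge a\}$ are compact for large $n$, because $s\in\cS$, and they decrease with $n$. If all of them are nonempty, so is their intersection, and then $\kappa^*(\lambda s)\ge a$. Therefore $\lim_n\kappa_n^*(\lambda s)\le\kappa^*(\lambda s)$, which proves the bound.

\emph{Step 4: equality for $L=\sigma W$.} Let $\bQ$ be the equivalent measure on $\mathcal F_T$ given by Girsanov's theorem, under which $(S-s)/\sigma$ is a Brownian motion. The variable
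\[
\xi=\log\frac{d\bP}{d\bQ}=-\frac{\lambda}{\sigma^2}\int_0^TS\,dS-\frac{\lambda^2}{2\sigma^2}\int_0^TS^2\,dt
\]
is a functional of $S$, and
\[
-\bE_\bQ[\xi]=\frac{\lambda^2s^2T}{2\sigma^2}+\frac{\lambda^2T^2}{4}=T\kappa^*(\lambda s)+\frac{\lambda^2T^2}{4}.
\]
Let $\xi_m=(-m)\vee(\xi\wedge m)$. By martingale representation, $\xi_m-\bE_\bQ[\xi_m]$ is the terminal value of a bounded wealth process. Its certainty equivalent is $-\bE_\bQ[\xi_m]-\log\bE[e^{-\xi_m}]$. This tends to $-\bE_\bQ[\xi]$ by dominated convergence, since $\bE[e^{-\xi}]=1$. \qed

\subsection*{Proof of Theorem \ref{factor}}

For an integrable centered L\'evy process $L$ with characteristics $(\sigma^2,\nu)$, consider the local growth rate of \cite{GK,PV},
\[
f_L(\beta)=\sup_{p}\Bigl\{p\beta-\frac{\sigma^2p^2}{2}+\int_\bR[\log(1+py)-py]\,\nu(dy)\Bigr\}\in[0,\infty].
\]
The supremum is over all $p$ with $1+py>0$ for $\nu$-a.e. $y$. Let $f_{L,m}$ be the supremum over the compact interval of those $p$ with $|p|\le m$ and $1+py\ge1/m$ on $\supp\nu$. It is convex and Lipschitz in $\beta$. Moreover $f_{L,m}\uparrow f_L$. Indeed, the expression in braces is concave in $p$ and vanishes at $0$, and for $0<a<1$ the point $ap$ is feasible for $f_{L,m}$ when $m$ is large.

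\emph{Step 1: the stationary OU model.} We claim that
\begin{equation}\label{stat}
\bE[f_L(-\xi_L)]\le\lambda,\qquad\text{where }\xi_L=\int_0^\infty\lambda e^{-\lambda v}\,dL(v).
\end{equation}
This is trivial if $L=0$. Otherwise consider the model \eqref{S} with $s=0$. Take $\pi(t)=p(t)X(t-)$, where $p(t)$ is the unique maximizer in $f_{L,m}(-\lambda S(t-))$. Since $p$ is bounded and $|\log(1+py)|\le m^2|y|$ on $\supp\nu$, the local martingale part of $\log X$ is a martingale. By Jensen's inequality and Theorem \ref{main},
\[
\int_0^T\bE[f_{L,m}(-\lambda S(t))]\,dt=\bE\Bigl[\log\frac{X(T)}{x}\Bigr]\le\log C+\lambda T\qquad\text{for all }T.
\]
The variable $\lambda S(t)$ has the law of $\int_0^t\lambda e^{-\lambda v}dL(v)$, which converges to $\xi_L$ in $L^1$. Dividing by $T$ and letting $T\to\infty$ gives $\bE[f_{L,m}(-\xi_L)]\le\lambda$. Monotone convergence yields \eqref{stat}.

\emph{Step 2: comparison of the drifts.} We return to Assumption \ref{fac}. By the stochastic Fubini theorem,
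\[
dS(t)=\beta(t)\,dt+\sum_i\psi_i(t)\,dL_i(t),\qquad \beta(t)=\sum_i\int_0^tk_i'(t-u)\psi_i(u)\,dL_i(u).
\]
Fix $t$, and let $L^t_i=\psi_i(t)L_i$ and $L^t=\sum_iL_i^t$. Then $-\beta(t)$ has the law of
\[
\sum_i\int_0^ta_i(v)\,dL_i^t(v),\qquad a_i(v)=|k_i'(v)|\,\frac{\psi_i(t-v)}{\psi_i(t)},
\]
with $a_i=0$ if $\psi_i(t)=0$. By assumption, $0\le a_i\le|k_i'|\le\lambda k_i$, and $k_i$ is positive and nonincreasing.

Let $\Psi\ge0$ be convex on $[0,\infty)$ with $\Psi(0)=0$. Then $\Psi(r)/r$ is nondecreasing, so
\begin{equation}\label{major}
\int_0^t\Psi(a_i(v))\,dv\le\int_0^t\frac{\Psi(\lambda k_i(v))}{\lambda k_i(v)}\,|k_i'(v)|\,dv
\le\int_0^1\frac{\Psi(\lambda r)}{\lambda r}\,dr=\int_0^\infty\Psi(\lambda e^{-\lambda v})\,dv.
\end{equation}
An integral $\int a\,dL$ with deterministic $a$ is infinitely divisible. Its Gaussian variance is $\sigma^2\int a^2dv$, and its L\'evy measure is the image of $\nu(dy)\,dv$ under $(y,v)\mapsto a(v)y$. Apply \eqref{major} with $\Psi(r)=r^2$, and with $\Psi(r)=\Phi(ry)$ for each $y$, where $\Phi$ is as in Lemma \ref{cx}. Integrating against the L\'evy measure of $L_i^t$ and summing over $i$, we see that $\xi_0=-\beta(t)$ and $\xi_1=\xi_{L^t}$ satisfy the assumptions of that lemma. We apply it to $v\mapsto f_{L^t,m}(-v)$ and let $m\to\infty$. Together with \eqref{stat}, this gives
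\begin{equation}\label{rate}
\bE[f_{L^t}(\beta(t))]\le\lambda\qquad\text{for every }t\in[0,T].
\end{equation}

\emph{Step 3: conclusion.} Let $A(t)=\int_0^tf_{L^u}(\beta(u))\,du$. By \eqref{rate}, $\bE[A(T)]\le\lambda T$. Let $\pi$ be admissible and let $\delta>0$. The Gaussian variance and the jump measure of $S$ at time $t$ are those of $L^t$. As in \eqref{solv}, the ratio $p=\pi(t)/(X(t-)+\delta)$ is therefore feasible for $f_{L^t}$ almost everywhere. By It\^o's formula, on each set $\{|\pi|\le m\}$ the drift of $\log(X+\delta)$ is at most $f_{L^t}(\beta(t))$. Lemma \ref{sigma} applies to the nonnegative process
\[
\log\bigl(1+X(t)/\delta\bigr)+\bE[A(T)\mid\mathcal F_t]-A(t).
\]
It follows that
\[
\bE[\log X(T)]\le\bE[\log(X(T)+\delta)]\le\log(x+\delta)+\lambda T.
\]
Letting $\delta\downarrow0$ proves the first claim. The second follows from the monotonicity of $\CE_\gamma$ in $\gamma$. \qed

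\end{document}
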